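# Change-point estimation in 1/f noise: exact risks and the missing level problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic signal with one jump of known size is superimposed on Gaussian 1/f noise of known level, and is observed through a known, mildly ill-posed convolution in white noise. We compute the value of the minimax risk of locating the jump. For quadratic loss in $e^{2\pi i\theta}$ and no further nuisance, it equals $E(1-\lambda+\sqrt{2\lambda/\ln n}\,\mathcal N)_+$ up to $O((\ln n)^{-3/5})$, uniformly in the signal-to-noise ratio $\lambda$. Here $n$ is the resolution and $\mathcal N$ is standard normal. An analogous formula holds for a logarithmic model on spheres of every dimension. For the usual quadratic loss, with a smooth nuisance and a beta prior on a short interval, we find the limiting Bayes risk in closed form. As an application, we show that a point deleted at random from a circular ensemble can be located consistently if and only if the Dyson index is at least 2. It can be located to within a bounded number of spacings if and only if the index exceeds 2.

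## 1 Introduction

This paper deals with three questions that share one answer.

**Problem 1.** [*A jump in flicker noise.*] Let $V$ be the periodic saw-tooth function with a unit jump at $0$. We observe
$$dY(t)=\big(K*[aV(\cdot-\theta)+f_0+\zeta]\big)(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1].\tag{1}$$
Here $K$ is a known kernel, $f_0$ is a smooth nuisance, $W$ is a Wiener process, and $\zeta$ is an independent periodic Gaussian noise with spectrum proportional to $1/k$. The goal is to estimate $\theta$.

**Problem 2.** [*Delay of a pulse with an inverse square root peak.*] We observe
$$dY(t)=aS(t-\theta)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],\tag{2}$$
where the Fourier coefficients of the known pulse $S$ have modulus $k^{-1/2}$ for $1\le k\le n$ and vanish for $k>n$.

**Problem 3.** [*A missing level.*] Points $z_0,\dots,z_N$ on the unit circle have joint density proportional to $\prod_{j<k}|z_j-z_k|^b$. The values $b=1,2,4$ of the Dyson index give the three classical models of an energy spectrum. The point $z_0$ is lost, which puts a unit jump into the counting function. Can it be located from $z_1,\dots,z_N$?

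Minimax rates for a change-point were found by Korostelev (1987) for direct observations. Indirect observations were treated by Neumann (1997) and by Goldenshluger, Tsybakov and Zeevi (2006). Our starting point is Goldenshluger, Juditsky, Tsybakov and Zeevi (2008). They reduce such problems to estimating the frequency of a complex harmonic in noise whose standard deviation grows like $k^\beta$, and they assume $\beta>1/2$. Problems 1–3 lie on the excluded boundary $\beta=1/2$, where every octave of frequencies carries the same signal energy.

Much less is known about the values of risks than about their rates. Small-noise constants are available for regular signals and for a jump in white noise (Ibragimov and Has'minskii (1981), Rubin and Song (1995)). At moderate signal-to-noise ratios, where gross errors dominate, one usually relies on bounds such as that of Ziv and Zakai (1969). Problem 3 comes from nuclear spectroscopy; see Liou, Camarda and Rahn (1972), who use a test statistic of Dyson, and Bohigas and Pato (2004). We know of no earlier determination of when a missing level can be located.

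We show that the case $\beta=1/2$ is exactly solvable. The tool is a non-asymptotic identity for the Bayes risk (Proposition 1), which closes when the covariance is logarithmic. Assuming that the amplitude and the noise level are known, we obtain:

- the minimax risk without nuisance, uniformly through the threshold, on the circle and on spheres (Theorems 1 and 2);
- a sharp lower bound for estimating an arbitrary function of $\theta$ (Theorem 3);
- exact local Bayes risks for the loss $(\hat\theta-\theta)^2$ with a nuisance (Theorem 4);
- a solution of Problem 3, in which the three classical ensembles fall into three different regimes (Theorem 5).

The closest earlier work is in probability and physics. At $\beta=1/2$ the likelihood approximates the multiplicative chaos of Kahane (1985), and our threshold is his critical value. The description of chaos through randomized shifts is due to Shamov (2016). For subcritical chaos on the circle, Cao and Le Doussal (2016, formula (42)) predicted the mixed moments of the mass and the squared barycentre, and Chhaibi and Najnudel (2019) proved them. The limit in Theorem 1 for *fixed* $\lambda<1$ can be deduced from that result by a change of measure. Our proof is independent of it and also covers finite resolution, the critical window and higher dimensions. The order $(\ln n)^{-1/2}$ at the threshold is that of the critical normalization of Duplantier, Rhodes, Sheffield and Vargas (2014). Non-rigorous replica computations for chaos with beta weights appear in Fyodorov and Le Doussal (2016).

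Section 2 sets up the sequence model. Section 3 states the results and Section 4 proves them. Two lemmas are proved in the Appendix.

## 2 Sequence space problem formulation

We observe
$$y_k=ae^{2\pi ik\theta}+g_k+\sigma_k\xi_k,\qquad k=1,2,\dots\tag{3}$$
The $\xi_k$ are independent circular complex Gaussian variables with $E|\xi_k|^2=1$. The amplitude $a\ne0$ and the levels $\sigma_k\in(0,\infty]$ are known. The nuisance belongs to
$$G_s(L)=\Big\{g:\ \sum_k k^{2s}|g_k|^2\le L^2\Big\},\qquad s>-1/2 .$$
We call $w_k=a^2/\sigma_k^2$ the *weights*.

**Assumption (A).** For some $\lambda>0$, $n\ge3$, $B\ge1$ and $\nu>0$,
$$1-B(k/n)^\nu\ \le\ kw_k/\lambda\ \le\ \min\{1,\,B(n/k)^\nu\},\qquad k\ge1 .$$

So $w_k\approx\lambda/k$ up to the frequency $n$. We call $\lambda$ the signal-to-noise ratio and $n$ the resolution.

**Problem 1.** Let $E|\zeta_k|^2=h/k$ and $|K_k|\asymp k^{-\alpha}$ with $\alpha\ge0$. Divide the $k$-th Fourier coefficient of (1) by $K_kV_k$, where $|V_k|=(2\pi k)^{-1}$. This gives (3) with $\sigma_k^2=4\pi^2(hk+\varepsilon^2k^2|K_k|^{-2})$. For small $\varepsilon$, Assumption (A) holds with
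$$\lambda=\frac{a^2}{4\pi^2h},\qquad n=(h/\varepsilon^2)^{1/(2\alpha+1)},\qquad \nu=2\alpha+1 .$$
The nuisance lies in some $G_s(L)$ when $f_0$ has Sobolev smoothness $s+1$.

**Problem 2.** Dividing by the coefficients of $S$ gives $g=0$ and $w_k=\lambda k^{-1}1\{k\le n\}$, with $\lambda=a^2/\varepsilon^2$.

**Problem 3.** Put $p_k=\sum_{j=0}^Nz_j^k$. The statistics
$$y_k=-\sum_{j=1}^Nz_j^k=z_0^k-p_k\tag{4}$$
are observed. For fixed $n$, the vector $(p_k)_{k\le n}$ converges in law to $(\sqrt{2k/b}\,\xi_k)_{k\le n}$ as $N\to\infty$ (Jiang and Matsumoto (2015)). So the low frequencies follow (3) approximately, with $\lambda=b/2$.

## 3 Main results

### 3.1 Preliminaries

*Complexity measure.* Since the model is periodic, we identify $\theta$ with $e^{2\pi i\theta}$. For $g=0$ put
$$R^*=\inf_{\hat z}\sup_\theta E_\theta\big|\hat z-e^{2\pi i\theta}\big|^2,$$
where the infimum is over complex-valued estimators. Without data this risk equals 1.

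*The estimator.* Let
$$X(t)=\frac2a\,\Re\sum_kw_ky_ke^{-2\pi ikt},\qquad \hat z_*=\frac{\int_0^1e^{2\pi it}e^{X(t)}dt}{\int_0^1e^{X(t)}dt}.\tag{5}$$
Then $\hat z_*$ is the posterior mean for the uniform prior. By rotation equivariance it has constant risk, so it attains $R^*$.

With $\mathcal N$ standard normal, define
$$F(\lambda,T)=E\big(1-\lambda+\sqrt{2\lambda/T}\,\mathcal N\big)_+ .$$

### 3.2 Exact minimax risk

**Theorem 1** *Let Assumption (A) hold and let $g=0$. Then $R^*\ge1-\lambda$, and*
$$\big|R^*-F(\lambda,\ln n)\big|\le C(\ln n)^{-3/5},$$
*where $C$ depends only on $B$ and $\nu$. In particular, as $n\to\infty$ with $\lambda,B,\nu$ fixed,*
$$R^*\to(1-\lambda)_+,\qquad\text{and}\qquad R^*\sim(\pi\ln n)^{-1/2}\quad\text{if }\lambda=1 .$$

The formula is not special to one dimension. Let $\theta$ belong to the unit sphere $S^d\subset\mathbf R^{d+1}$, and suppose that we observe
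$$X(x)=Q(x,\theta)+U(x),\tag{6}$$
where $U$ is a centred Gaussian field with covariance $Q$. This is the sufficient statistic for any family of signals in unit white noise whose inner products are given by $Q$.

**Theorem 2** *Let $d\ge1$, $\lambda>0$, $n\ge3$ and $Q(x,x')=-d\lambda\ln\big(1-(1-n^{-2})\,x\cdot x'\big)$. Let $R_d^*$ be the minimax value of $E_\theta|\hat x-\theta|^2$ over estimators with values in $\mathbf R^{d+1}$. Then $R_d^*\ge1-\lambda$ and*
$$\big|R^*_d-F(\lambda,d\ln n)\big|\le C(d)\,(\ln n)^{-3/5}.$$

The constant $1-\lambda$ also has a meaning that does not depend on our choice of loss.

**Theorem 3** *In model (3) let $g=0$ and $w_k\le\lambda/k$ for all $k$. Then for every $f\in L_2[0,1]$ and every estimator $\hat f$,*
$$\int_0^1E_\theta|\hat f-f(\theta)|^2d\theta\ \ge\ (1-\lambda)\int_0^1\Big|f(\theta)-\int_0^1 f\Big|^2d\theta .$$

**Remarks:**

1. In Problem 1 with $f_0=0$, the minimax risk tends to $(1-a^2/(4\pi^2h))_+$ as $\varepsilon\to0$. The degree of ill-posedness of $K$ enters the approximation $F(\lambda,\ln n)$ only through $\ln n$.

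2. For $\lambda<1$ the constant in Theorem 3 is best possible, by Theorem 1. Thus the data explain at most the fraction $\lambda$ of the variance of any function of $\theta$. For example, a guess at whether a uniform $\theta$ lies in a given set of measure $1/2$ is wrong with probability at least $(1-\sqrt\lambda)/2$.

3. One may require the estimator to lie on the circle. The answer then follows from the theorem of Chhaibi and Najnudel (2019).

**Corollary 1** *Under the conditions of Theorem 1, with $\lambda<1$, $B$, $\nu$ fixed and $n\to\infty$,*
$$\inf_{\hat\theta}\sup_\theta E_\theta\big|e^{2\pi i\hat\theta}-e^{2\pi i\theta}\big|^2\ \to\ 2-\frac{\sqrt\pi\,\Gamma(1/\lambda)}{\Gamma(1/\lambda+1/2)} .$$

### 3.3 Quadratic loss with a nuisance

Suppose that $\theta$ is known to lie in an interval of length $\delta$. Let $\pi_\delta$ be the Beta$(p,q)$ distribution carried affinely onto this interval.

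**Theorem 4** *Let Assumption (A) hold. Fix $a,\lambda,B,\nu,L$, $s>-1/2$ and $p,q>0$. If $\delta\to0$ and $n\delta\to\infty$, then*
$$\delta^{-2}\inf_{\hat\theta}\int\sup_{g\in G_s(L)}E_{\theta,g}(\hat\theta-\theta)^2\,\pi_\delta(d\theta)\ \to\ \frac{pq\,(1-\lambda)_+}{(p+q)(p+q+1)(p+q+\lambda)} .$$
*The limit is attained by the posterior mean computed as if $g=0$.*

**Remarks:**

1. For the uniform prior the limit is $(1-\lambda)_+/(6(2+\lambda))$, against $1/12$ without data. This is an average risk. We do not determine the minimax risk for this loss.

2. For $\lambda<1$ the value agrees with the formula of Aomoto (1987) for Selberg averages, formally continued to one particle and coupling $-\lambda$. Our proof, like his, is an integration by parts. It uses no continuation.

### 3.4 Application to the missing level problem

In Problem 3 let $R_N=\inf_{\hat z}E|\hat z-z_0|^2$, where $\hat z$ ranges over complex-valued functions of $z_1,\dots,z_N$.

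**Theorem 5** *Fix $b>0$.*

*(i) As $N\to\infty$, $R_N\to(1-b/2)_+$. Hence $z_0$ can be estimated consistently if and only if $b\ge2$.*

*(ii) If $b=2$, then $P(N|\hat z-z_0|\le x)\to0$ for every $x>0$ and every sequence of estimators.*

*(iii) If $b>2$, let $\hat z$ maximize $\prod_{j=1}^N|z-z_j|$ over the grid $z=(1-1/N)e^{2\pi ik/N}$, $k=1,\dots,N$. There are $C,c>0$, depending only on $b$, such that*
$$P(N|\hat z-z_0|>x)\le Cx^{-c}\qquad\text{for all }N\ge2,\ x\ge1 .$$

In the orthogonal ensemble, therefore, exactly half of the variance of the missing level can be recovered in the limit. In the unitary ensemble the level can be located consistently, but not to within a bounded number of spacings. In the symplectic ensemble it can be located to within a bounded number of spacings.

## 4 Proofs of main results

The letters $C,c$ denote positive constants that may change from line to line.

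### 4.1 Preliminary results

For $g=0$ the statistic $X$ in (5) is sufficient. It has the form (6) with $Q(t,t')=2\sum_kw_k\cos2\pi k(t-t')$. Adding a constant to $Q$ adds no information about $\theta$.

In model (6), let $P_\circ$ be the law of the noise alone. The likelihood ratio at the parameter $x$, and its average over a prior $\pi$, are
$$Z(x)=\exp\{X(x)-Q(x,x)/2\},\qquad M=\int Z\,d\pi .$$
We write $E$ for expectation when $\theta$ has law $\pi$, and $\langle\cdot\rangle$ for integration against the posterior $Z\,d\pi/M$. Put $x_0=\theta$, and let $x_1,x_2$ be independent draws from the posterior. Given the data, $x_0,x_1,x_2$ are i.i.d., so they are exchangeable. The posterior mean is $\hat x=\langle x\rangle$.

**Proposition 1** *Let the parameter set be $S^d$ with uniform $\pi$, or $[0,1]$ with a beta density $\pi$. Let $Q$ be smooth, with $Q(x,x)$ constant. Let $v$ be a smooth tangent vector field, vanishing at $0$ and $1$ in the second case. Put $\mathcal Dv=-\operatorname{div}(\pi v)/\pi$. Then for every bounded $f$,*
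$$E\big[f(x_0)\,\mathcal Dv(x_1)\big]=E\big[(f(x_2)-f(x_0))\ v(x_1)\cdot\nabla Q(x_1,x_2)\big],\tag{7}$$
*where $\nabla$ acts on the first argument.*

**Proof:** Integration by parts in $x$ gives
$$\langle\mathcal Dv\rangle=\langle v\cdot\nabla X\rangle=\langle v\cdot\nabla Q(\cdot,x_0)\rangle+\langle v\cdot\nabla U\rangle .$$
The covariance of $v(x)\cdot\nabla U(x)$ with $U(x')$ is $v(x)\cdot\nabla Q(x,x')$. It vanishes at $x'=x$, because $Q$ is symmetric and constant on the diagonal. Hence, when we integrate by parts in the Gaussian field $U$, only the denominator $M$ contributes:
$$E\big[\langle v\cdot\nabla U\rangle\,\big|\,x_0\big]=-E\big[v(x_1)\cdot\nabla Q(x_1,x_2)\,\big|\,x_0\big].$$
All terms are integrable, since $U$ is a smooth Gaussian field on a compact set. The left side of (7) therefore equals
$$E[f(x_0)\,v(x_1)\cdot\nabla Q(x_1,x_0)]-E[f(x_0)\,v(x_1)\cdot\nabla Q(x_1,x_2)] .$$
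Exchange $x_0$ and $x_2$ in the first term. ∎

We shall compare general weights with $w_k^{(\ell)}=\lambda k^{-1}e^{-k/\ell}$. Up to an additive constant, their covariance is
$$Q(t,t')=-\lambda\ln\big(1-r\cos2\pi(t-t')\big),\qquad r=1/\cosh(1/\ell).\tag{8}$$

**Lemma 1** *(i) Fix a prior and a loss with values in $[0,4]$, and let $\mathcal R(w)$ be the Bayes risk in (3) with $g=0$. Then*
$$\mathcal R(w)\ge\mathcal R(w')-4\Big(\sum_k(w_k-w_k')_+\Big)^{1/2}.$$
*(ii) Under Assumption (A) there are $C,c>0$, depending only on $B,\nu$, such that for $1\le A\le n$,*
$$\sum_k\big(w_k-w_k^{(nA)}\big)_++\sum_k\big(w_k^{(n/A)}-w_k\big)_+\le C\lambda A^{-c}.$$

The proof is in the Appendix.

### 4.2 Proof of Theorems 1 and 2

We work on $S^d$ with the uniform prior. For $t\ge0$ put
$$r_t=1-e^{-2t/d},\qquad Q_t(x,x')=-d\lambda\ln(1-r_t\,x\cdot x'),\qquad h_t(u)=\frac{(1-r_t)u}{1-r_tu}.$$
Then $Q_0=0$, $Q_t(x,x)=2\lambda t$ and $\partial_tQ_t(x,x')=2\lambda h_t(x\cdot x')$. Theorem 2 concerns $t=T=d\ln n$.

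Let $m(t)=E|\hat x|^2$ in the model with covariance $Q_t$. By equivariance the minimax risk in this model is $1-m(t)$. Write $u_{jk}=x_j\cdot x_k$, so that $Eu_{01}=Eu_{12}=m(t)$.

*Step 1. An exact identity.* For a unit vector $e$ take $f(x)=e\cdot x$ and $v(x)=e-(e\cdot x)x$. Then $\mathcal Dv=d\,e\cdot x$ and
$$v(x_1)\cdot\nabla Q_t(x_1,x_2)=\frac{d\lambda r_t}{1-r_tu_{12}}\ e\cdot(x_2-u_{12}x_1).$$
Summing (7) over an orthonormal basis of vectors $e$, we get
$$m(t)=\lambda r_t\,E\,\frac{1-u_{12}^2-u_{02}+u_{12}u_{01}}{1-r_tu_{12}} .$$
By the symmetry between $x_1$ and $x_2$ we may replace $u_{02}$ by $u_{01}$. The numerator then becomes $(1-u_{12})(1+u_{12}-u_{01})$. Now $(1-u)/(1-r_tu)=1-h_t(u)$ and $E(1+u_{12}-u_{01})=1$. Therefore
$$m(t)=\lambda r_t\,\big(1-D_1(t)-D_2(t)\big),\tag{9}$$
where
$$D_1=E\,h_t(u_{12}),\qquad D_2=E\big[h_t(u_{12})(u_{12}-u_{01})\big].$$

The vectors $\varphi_t(x)=\big((1-r_t)^{1/2}r_t^{(j-1)/2}x^{\otimes j}\big)_{j\ge1}$ have unit length and satisfy $\varphi_t(x)\cdot\varphi_t(x')=h_t(x\cdot x')$. Hence
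$$D_1=E|\langle\varphi_t\rangle|^2\in[0,1],\qquad D_2=E\big[\langle\varphi_t\otimes x\rangle\cdot\langle\varphi_t\otimes(x-\hat x)\rangle\big].\tag{10}$$
Since $|\hat x|\le1$,
$$D_1+D_2\ge E\Big[|\langle\varphi_t\rangle|^2+|\langle\varphi_t\otimes x\rangle|^2-|\langle\varphi_t\rangle|\,|\langle\varphi_t\otimes x\rangle|\Big]\ge0 .$$
Thus $m(t)\le\lambda$, which proves $R_d^*\ge1-\lambda$.

*Step 2. Integrating the remainder.* In Steps 2 and 3 we assume $\lambda\le2$ unless stated otherwise. Realize all the models at once by observing
$$dY_t=\sqrt{2\lambda}\,\varphi_t(\theta)\,dt+dW_t,$$
where $W$ is a cylindrical Wiener process. The sufficient statistic $X_t(x)=\sqrt{2\lambda}\int_0^t\varphi_\tau(x)\cdot dY_\tau$ has the form (6) with $Q=Q_t$. The likelihood satisfies $dZ_t(x)=\sqrt{2\lambda}\,Z_t(x)\,\varphi_t(x)\cdot dY_t$.

Itô's formula for $\ln M_t$ and for $\hat x$ gives the formula of Duncan (1970) and the usual filtering equation. Taking expectations, we obtain
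$$J(T):=E\ln M_T=\lambda\int_0^TD_1\,dt,\qquad m(T)=2\lambda\int_0^TE|\langle\varphi_t\otimes(x-\hat x)\rangle|^2dt .\tag{11}$$
As $|h_t(u)(1-u)|\le2(1-r_t)$, we also have
$$E|\langle\varphi_t\otimes x\rangle|^2=E[h_t(u_{12})u_{12}]\le D_1+2(1-r_t).$$
Use (10), (11), $m\le1$, $\int_0^\infty(1-r_t)dt=d/2$ and the Cauchy–Schwarz inequality. They give
$$\lambda\int_0^T|D_2|\,dt\le(J(T)+\lambda d)^{1/2}.$$

Put $\rho(t)=\lambda-m(t)$, which is nonincreasing. By (9), $\rho=\lambda D_1+\lambda(1-r_t)(1-D_1)+\lambda r_tD_2$. Hence
$$\Big|\int_0^T\rho\,dt-J(T)\Big|\le C\big(1+\sqrt{J(T)}\big).\tag{12}$$

*Step 3. Differentiating.* The process $S_t=\ln Z_t(\theta)-t$ is a Brownian motion with variance $2\lambda t$ and drift $\lambda-1$.

**Lemma 2** *For $\lambda\le2$ and $T\ge2$, we have $|J(T)-E\max_{t\le T}S_t|\le C(d)\ln T$.*

The proof is in the Appendix. By the identity of Spitzer (1956),
$$E\max_{t\le T}S_t=\int_0^T\psi(t)\,dt,\qquad \psi(t)=\frac{E(S_t)_+}{t}=E\big(\lambda-1+\sqrt{2\lambda/t}\,\mathcal N\big)_+ .$$
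Note that $|\psi'(t)|\le Ct^{-3/2}$ and $1-\lambda+\psi(t)=F(\lambda,t)$.

Let $T\ge4$, and suppose first that $\lambda\le\lambda_1:=1+T^{-2/5}$. Then $J(2T)\le CT^{3/5}$. By (12) and Lemma 2,
$$\Big|\int_0^t(\rho-\psi)\Big|\le CT^{3/10},\qquad T/2\le t\le2T .$$
Take $\Delta=T^{9/10}/2$. Since $\rho$ is monotone, $\rho(T)$ lies between its averages over $[T,T+\Delta]$ and $[T-\Delta,T]$. Consequently
$$|1-m(T)-F(\lambda,T)|=|\rho(T)-\psi(T)|\le C\big(T^{3/10}/\Delta+\Delta T^{-3/2}\big)\le CT^{-3/5}.$$

For any $\lambda>1$, the inequality $(x-y)_+\le x^2/(4y)$, $y>0$, gives
$$F(\lambda,T)\le\frac{\lambda}{2T(\lambda-1)} .\tag{13}$$
This is at most $T^{-3/5}$ when $\lambda\ge\lambda_1$. The risk is nonincreasing in $\lambda$, so for all $\lambda\ge\lambda_1$ it is at most its value at $\lambda_1$, which is $O(T^{-3/5})$. Finally, $F$ is bounded for $T\ge1$, so bounded values of $T$ are covered by enlarging $C$. Theorem 2 is proved.

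*Step 4. General weights.* By (8), the weights $w^{(\ell)}$, $\ell\ge1$, give the model above with $d=1$ and $T=\ln\ell+O(1)$.

If $w$ is summable and $w_k\le\lambda/k$, then $\sum(w_k-w_k^{(\ell)})_+\to0$ as $\ell\to\infty$. Lemma 1(i) and Step 1 then give
$$R^*\ge1-\lambda .\tag{14}$$

Now assume (A), with $\lambda\le2$ and $n$ large. Apply Lemma 1 with $A=(\ln n)^{2/c}$. Up to an error $C/\ln n$, the risk $R^*$ lies between the risks for $w^{(nA)}$ and $w^{(n/A)}$. Both of these models have $T=\ln n+O(\ln\ln n)$, and $|\partial_TF|\le CT^{-3/2}$. This proves Theorem 1 for $\lambda\le2$. For $\lambda>2$, multiply the weights by $2/\lambda$, which can only increase the risk, and use (13). ∎

### 4.3 Proof of Theorem 3

Let $\theta$ be uniform, and put $m_j=E|E(e^{2\pi ij\theta}\mid y)|^2$. By rotation invariance these conditional expectations are orthogonal for different $j\in\mathbf Z$. Hence $E|E(f(\theta)\mid y)|^2=\sum_j|f_j|^2m_j$, and it suffices to show that $m_j\le\lambda$ for $j\ge1$.

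By martingale convergence we may assume that only finitely many weights are nonzero. The weights
$$\tilde w_k=\frac{2\lambda}\pi\int_{1/A}^A\frac{d\omega}{k^2+\omega^2}$$
are summable and increase to $\lambda/k$ as $A\to\infty$. By Lemma 1(i) it is enough to treat $\tilde w$. For these weights $m_1\le\lambda$ by (14). We show that $m_j\le m_1$ by reflection positivity, a method of Fröhlich, Israel, Lieb and Simon (1978).

For $0\le t\le1$,
$$\sum_{k\in\mathbf Z}\frac{\cos2\pi kt}{k^2+\omega^2}=\frac{\pi\cosh(\pi\omega(1-2t))}{\omega\sinh\pi\omega}.$$
So, after adding a constant, the covariance is $Q(t-t')$, where on $[0,1]$ the function $Q$ is a positive mixture of real exponentials. In particular $Q(t+t')$ is a covariance on $[0,1/2]$. So is
$$Q(t-t')-Q(t+t')=4\sum_k\tilde w_k\sin2\pi kt\,\sin2\pi kt' .$$
We may therefore write $U(\pm t)=U_0(t)+U_\pm(t)$ for $t\in[0,1/2]$. The three processes are independent, $U_0$ has the first covariance, and $U_+$ and $U_-$ have the second.

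Split $M=M_++M_-$ according to the two half circles. The pair $(x_0,x_1)$ has the continuous density $\kappa(t-t')=E_\circ[Z(t)Z(t')/M]$, and $m_j$ is the $j$-th Fourier coefficient of $\kappa$. Write $1/M=\int_0^\infty e^{-\tau M_+}e^{-\tau M_-}d\tau$ and condition on $U_0$. For $t,t'\in[0,1/2]$ this gives
$$\kappa(t+t')=\int_0^\infty E_\circ[H_\tau(t)H_\tau(t')]\,d\tau,\qquad H_\tau(t)=E_\circ[Z(t)e^{-\tau M_+}\mid U_0].$$
Hence $2\kappa(t+t')\le\kappa(2t)+\kappa(2t')$, and $\kappa$ is convex on $[0,1]$.

As $\kappa$ is symmetric about $1/2$, it is nonincreasing on $[0,1/2]$. It is thus a mixture of uniform densities on arcs $[-t,t]$ with $t\le1/2$. The $j$-th Fourier coefficient of such a density is
$$\frac{\sin2\pi jt}{2\pi jt}\le\frac{\sin2\pi t}{2\pi t}.$$
Therefore $m_j\le m_1$. ∎

### 4.4 Proof of Theorem 4

*Step 1. Reductions.* The nuisance adds a deterministic function to $X$. Its oscillation on the interval is at most
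$$C\sum_kk^{-1}|g_k|\min(1,k\delta)\le CL\Big(\sum_kk^{-2-2s}\min(1,k\delta)^2\Big)^{1/2}\to0 .$$
So it changes the posterior mean by $o(\delta)$, uniformly in $g$, in $\theta$ and in the noise. We may take $g=0$.

The case $\lambda\ge1$ follows from the case $\lambda<1$ by monotonicity in the weights. Apply Lemma 1 with $A=\sqrt{n\delta}$. It remains to treat $\lambda<1$ and the weights $w^{(\ell)}$, with $n':=\ell\delta\to\infty$.

Write $\theta=\theta_0+\delta x$, where $x$ has the Beta$(p,q)$ density $\pi$. Its mean is $\mu=p/(p+q)$ and its variance is $\Sigma=pq/((p+q)^2(p+q+1))$. Let $R=E(\hat x-x_0)^2$.

*Step 2. The identity.* Take $f(x)=x-\mu$ and $v(x)=x(1-x)/(p+q)$. Then $\mathcal Dv=x-\mu$, so the left side of (7) is $\Sigma-R$. In the variable $x$ the covariance (8) is an even function $Q(x-x')$. Put
$$\Lambda(u)=-\tfrac12uQ'(u)=\frac\lambda2\cdot\frac{\phi\sin\phi}{\cosh(1/\ell)-\cos\phi},\qquad\phi=2\pi\delta u .$$
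Symmetrize the right side of (7) in $x_1,x_2$, and expand the quadratic $v$ around $x_0$. This gives
$$\Sigma-R=E\Big[\Lambda(x_1-x_2)\Big\{v(x_0)+\frac{(x_1-x_0)(x_2-x_0)}{p+q}\Big\}\Big].\tag{15}$$
The expression in braces is bounded and has mean $\Sigma+R/(p+q)$.

For $|\phi|\le\pi$ we have $0\le\Lambda\le\lambda$. Also $\Lambda(u)\to\lambda$ when $|u|\le1$ and $n'|u|\to\infty$. Suppose that
$$n'|x_0-x_1|\to\infty\quad\text{in probability}.\tag{16}$$
Then (15) gives $\Sigma-R=\lambda(\Sigma+R/(p+q))+o(1)$. Solving for $R$ yields the stated limit.

*Step 3. Proof of (16).* Fix $A>0$ and let $I=\{x:|x-x_0|\le A/n'\}$. Let $\tilde P$ be the law of the data when the mean of $y_k$ is $ae^{2\pi ik\theta_0}$ for $k\le1/\delta$ and zero otherwise. Put $\tilde Z=d\tilde P/dP_\circ$. The posterior mass of $I$ is
$$\frac{\tilde Z}M\cdot\frac{Z(x_0)}{\tilde Z}\cdot\int_I\frac{Z(x)}{Z(x_0)}\,\pi(x)\,dx .$$
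The first factor has mean 1. Given $x_0$, the third has mean $\pi(I)=O_P(1/n')$. Given $x_0$, the logarithm of the second is normal with mean $D$ and variance $2D$, where
$$D\le\sum_{k\le1/\delta}w_k^{(\ell)}(2\pi k\delta)^2+\sum_{k>1/\delta}w_k^{(\ell)}\le\lambda\ln n'+C .$$
Since $\lambda<1$, the product tends to zero in probability. It is bounded by 1, so $P(x_1\in I)\to0$. ∎

### 4.5 Proof of Theorem 5

Put $\lambda=b/2$. Let $\chi_N(z)=\prod_{j=1}^N(1-z\bar z_j)$ be the characteristic polynomial of the $N$-point ensemble. In this subsection $E_\circ$ also denotes expectation for an ensemble from which nothing has been deleted, and $dz$ is normalized arc length. We use three known results.

**(a)** (Killip and Nenciu (2004), Chhaibi and Najnudel (2019); see Lambert and Najnudel (2024, Section 1.2).) Let $\alpha_0,\alpha_1,\dots$ be independent and rotation invariant, with $P(|\alpha_k|^2\ge x)=(1-x)^{b(k+1)/2}$. Let $\eta$ be an independent uniform angle, and let $\mathcal F_k=\sigma(\alpha_0,\dots,\alpha_{k-1})$. The ensembles can be realized so that
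$$\chi_{k+1}=\Phi_k\,(1-e^{i\eta}B_k),\qquad\Phi_{k+1}=\Phi_k\,(1-\alpha_kB_k),\qquad\Phi_0=1 .$$
Here $\Phi_k$ is a polynomial of degree at most $k$. The function $B_k$ is $\mathcal F_k$-measurable, with $|B_k|\le1$ in the disc and $|B_k|=1$ on the circle. Moreover, for $|z|<1$,
$$\sqrt{2b}\,\ln|\Phi_k(z)|=E_\circ[G(z)\mid\mathcal F_k],$$
where $G$ is a centred Gaussian field with covariance $-2\ln|1-z\bar z'|$.

**(b)** (Lambert and Najnudel (2024, Proposition 3 and Theorem 1), with exponent $b$.) Let $b<2$. The measures $\mu_N(dz)=|\chi_N(z)|^b\,dz/E_\circ|\chi_N(1)|^b$ converge in law to a random measure $\mu$ whose total mass has mean 1. This $\mu$ is also the limit in law under $P_\circ$, as $\ell\to\infty$, of $Z(t)\,dt$ for the weights $w^{(\ell)}$.

**(c)** (Najnudel and Virág (2021).) The number of points of the $N$-point ensemble in an arc $I$ has variance at most $C(b)\ln(2+N|I|)$.

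In Problem 3, the joint law of $z_0$ and the data is $\mu_N(dz_0)$ times the law of the $N$-point ensemble. This holds for every $b>0$, with $\mu_N$ defined as in (b).

*Proof of (i).* Fix $n$. For bounded $H$ and $j\ne0$, exchangeability gives
$$E[z_0^jH(p_1,\dots,p_n)]=E\Big[\frac{p_j}{N+1}H(p_1,\dots,p_n)\Big]\to0 ,$$
because $p_j/(N+1)$ is bounded and tends to zero in probability. So $z_0$ is asymptotically independent of $p_1,\dots,p_n$. By (4), $(z_0,y_1,\dots,y_n)$ converges in law to model (3) with uniform prior and $w_k=\lambda k^{-1}1\{k\le n\}$.

The estimator (5) is a bounded continuous function of $y_1,\dots,y_n$. Hence $\limsup_NR_N\le R^*$. Letting $n\to\infty$ in Theorem 1 gives the upper bound, which completes the case $b\ge2$.

Let $b<2$. For a finite measure $\mu'$ with total mass $|\mu'|$, put $\Psi(\mu')=|\int z\,d\mu'|^2/|\mu'|$, with $\Psi(0)=0$. This functional is continuous, and $0\le\Psi(\mu')\le|\mu'|$. We have $1-R_N=E_\circ\Psi(\mu_N)$ and, in the Gaussian model, $1-R^*=E_\circ\Psi(Z\,dt)$.

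In both limits of (b) the total masses have mean 1 and converge in law to a variable of mean 1. They are therefore uniformly integrable, and
$$\lim_N(1-R_N)=E\Psi(\mu)=\lim_\ell E_\circ\Psi(Z\,dt)=\lambda ,$$
where the last equality is Theorem 1.

*Proof of (ii).* Let $b=2$. Put
$$Z=\frac{|\chi_N|^2}{E_\circ|\chi_N(1)|^2},\qquad Z_k=\frac{|\Phi_k|^2}{E_\circ|\Phi_k(1)|^2},$$
and let $M$ and $M_k$ be their integrals over the circle. We work on the space of (a), under the law $Z(z_0)\,dz_0\,dP_\circ$. The posterior density is $Z/M$, so for any estimator and any $\epsilon>0$,
$$P\big(N|\hat z-z_0|\le x,\ Z(z_0)/M\le\epsilon N\big)\le Cx\epsilon .$$
It suffices to prove that $Z(z_0)/(NM)\to0$ in probability.

We have $Z\le2Z_{N-1}$. Since $\Phi_k$ has degree at most $k$, the Cauchy–Schwarz inequality gives $Z_k(z_0)\le(k+1)M_k$. With $S_k=\ln(Z_k(z_0)/(k+1))$ we obtain, for $k<N$,
$$\frac{Z(z_0)}{NM}\le2e^{S_{N-1}-S_k}\,\frac{M_k}M,\qquad E\frac{M_k}M=1 .\tag{17}$$

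Under $P_\circ$ and for fixed $z_0$, the ratios $Z_{k+1}(z_0)/Z_k(z_0)$ are independent, by rotation invariance. They are distributed as $\gamma_k=|1-\alpha_k|^2/E_\circ|1-\alpha_k|^2\in[0,4]$. Our law has a product density, so for $k\le N-2$ the ratios stay independent, each with its law weighted by $\gamma_k$. Moreover
$$E_\circ(\gamma_k-1)^2=2/k+O(k^{-2}),\qquad E_\circ|\gamma_k-1|^3=O(k^{-3/2}).$$
By Taylor's formula, the logarithm of the $k$-th ratio has mean $1/k+O(k^{-3/2})$, variance $2/k+O(k^{-3/2})$ and third absolute moment $O(k^{-3/2})$.

Fix $J$ and put $k_j=\lfloor N^{j/J}\rfloor-1$ for $0\le j\le J$. By Lyapunov's theorem, $(S_{k_j}/\sqrt{2\ln N})_j$ converges in law to $(W_{j/J})_j$, where $W$ is a standard Brownian motion. Apply (17) at $k_0,\dots,k_{J-1}$. For every $\epsilon>0$ this gives
$$\limsup_NP\big(Z(z_0)/(NM)>\epsilon\big)\le P\big(\max_{j<J}W_{j/J}\le W_1\big).$$
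The right side tends to zero as $J\to\infty$.

*Proof of (iii).* Define $\epsilon>0$ by $\sqrt{2b}=2+3\epsilon$. Realize the complete configuration by (a), and choose $z_0$ uniformly among its $N+1$ points. Write
$$H:=\sqrt{2b}\,\ln|\chi_{N+1}|=H_1+H_2,\qquad H_1=\sqrt{2b}\,\ln|\Phi_N|,\qquad H_2=\sqrt{2b}\,\ln|1-e^{i\eta}B_N| .$$
The estimator maximizes $H(z)-\sqrt{2b}\ln|z-z_0|$ over the grid.

For a grid point $z_*$ and $j\ge0$, let $I_j$ be the set of grid points whose distance from $z_*$, counted in grid steps, lies in $[2^j,2^{j+1})$. Put $l=j\ln2$. Suppose that $z_*$ is the grid point nearest to $z_0$ and that $\hat z\in I_j$. Then $|\hat z-z_0|\ge c2^j|z_*-z_0|$, so the event
$$\mathcal E_j(z_*)=\Big\{\max_{z\in I_j}H(z)-H(z_*)\ge(2+3\epsilon)l-C\Big\}$$
occurs. We bound its probability for a deterministic $z_*$.

Let $z'=(1-2^j/N)z_*/|z_*|$. For $z\in I_j\cup\{z_*\}$,
$$\operatorname{Var}(G(z)-G(z'))=2\ln\frac{|1-z\bar z'|^2}{(1-|z|^2)(1-|z'|^2)}\le2l+C .$$
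By (a) and Jensen's inequality,
$$E_\circ\exp\{\tau(H_1(z)-H_1(z'))\}\le e^{\tau^2(l+C)},\qquad\tau\in\mathbf R .\tag{18}$$
Since $H_2\le C$, the event $\mathcal E_j(z_*)$ implies one of the following three events.

- $\max_{z\in I_j}H_1(z)-H_1(z')\ge(2+\epsilon)l-C$. By (18) with $\tau=1$ and $|I_j|\le2e^l$, this has probability at most $Ce^{-\epsilon l}$.
- $H_1(z')-H_1(z_*)\ge\epsilon l$. By (18) with $\tau=-\epsilon/2$, this has probability at most $Ce^{-\epsilon^2l/4}$.
- $H_2(z_*)\le-\epsilon l$. Since $|1-e^{i\eta}B_N|\ge|\sin(\eta+\arg B_N)|$, this has probability at most $Ce^{-cl}$.

Thus $P_\circ(\mathcal E_j(z_*))\le C2^{-cj}$.

Let $\#(z_*)$ be the number of points of the configuration whose nearest grid point is $z_*$. By (c), $E_\circ\#(z_*)^2\le C$. The Cauchy–Schwarz inequality gives
$$P(\hat z\in I_j)\le\frac1{N+1}\sum_{z_*}E_\circ\big[\#(z_*)1_{\mathcal E_j(z_*)}\big]\le C2^{-cj/2},$$
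where on the left $I_j$ is centred at the grid point nearest to $z_0$. For large $x$, the event $N|\hat z-z_0|>x$ forces $\hat z\in I_j$ for some $j$ with $2^j\ge cx$. Summing over these $j$ completes the proof. ∎

### 4.6 Proof of Corollary 1

For the uniform prior, the Bayes estimator on the circle is $\hat z_*/|\hat z_*|$. It is equivariant, so the minimax risk is $2-2E|\hat z_*|$. By Lemma 1 with $A=\sqrt n$, we may use the weights $w^{(\ell)}$ with $\ell\to\infty$. The uniform integrability argument in Section 4.5 gives $E|\hat z_*|\to E|\int z\,d\mu|$.

Chhaibi and Najnudel (2019, Theorem 2.1) show that $\Theta=|\int z\,d\mu|^2/|\mu|^2$ has the Beta$(1,1/\lambda)$ law. They also show that $|\mu|$ is $(1-\lambda)/(1-\Theta)$ times a variable of mean 1 that is independent of $\Theta$. Hence
$$E\Big|\int z\,d\mu\Big|=\frac{1-\lambda}\lambda\int_0^1x^{1/2}(1-x)^{1/\lambda-2}dx=\frac{\sqrt\pi\,\Gamma(1/\lambda)}{2\,\Gamma(1/\lambda+1/2)} .\qquad∎$$

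## Appendix

**Proof of Lemma 1:** (i) Put $w''=(w-w')_+$. Increasing the weights cannot increase the risk, so $\mathcal R(w)\ge\mathcal R(w'+w'')$. By sufficiency, the model with weights $w'+w''$ is equivalent to two independent samples with weights $w'$ and $w''$. For every $\theta$, the second sample is within total variation distance $(\sum w_k'')^{1/2}$ of pure noise. Replacing it by pure noise changes the risk of any estimator by at most $4(\sum w''_k)^{1/2}$.

(ii) Split the first sum at $k=n\sqrt A$. By (A) it is at most
$$\lambda\sum_{k\le n\sqrt A}\frac1{nA}+\lambda B\sum_{k>n\sqrt A}\frac{(n/k)^\nu}k .$$
Split the second at $k=n/\sqrt A$ and use $e^{-x}\le1/x$. It is at most
$$\lambda B\sum_{k\le n/\sqrt A}\frac{(k/n)^\nu}k+\lambda\sum_{k>n/\sqrt A}\frac n{Ak^2}.$$
Both bounds are at most $C\lambda(A^{-1/2}+A^{-\nu/2})$. ∎

**Proof of Lemma 2:** We decompose $M_T$ around the true parameter, as in the spine method of Lyons, Pemantle and Peres (1995). Let $t_j=\min(j,T)$ for $0\le j\le j_*=\lceil T\rceil$. The caps
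$$\mathcal C_t=\{x:1-x\cdot\theta\le2e^{-2t/d}\}$$
satisfy $\mathcal C_0=S^d$ and $ce^{-t}\le\pi(\mathcal C_t)\le Ce^{-t}$.

*Upper bound.* Let $A_j=\mathcal C_{t_j}\setminus\mathcal C_{t_{j+1}}$ for $j<j_*$, and let $A_{j_*}=\mathcal C_T$. Take $x\in A_j$ and put $u=x\cdot\theta$. By independence of increments,
$$E_\theta\frac{Z_T(x)}{Z_{t_j}(\theta)}=\exp\{Q_T(x,\theta)-Q_{t_j}(x,\theta)\}=\Big(\frac{1-r_{t_j}u}{1-r_Tu}\Big)^{d\lambda}.$$
This is at most 1 if $u\le0$ or $j=j_*$. Otherwise it is at most $(1+e^{-2t_j/d}/(1-u))^{d\lambda}\le C$.

Hence $M_T=\sum_je^{S_{t_j}}N_j$, where $N_j=e^{t_j}\int_{A_j}Z_T\,d\pi/Z_{t_j}(\theta)$ has mean at most $C$. By Jensen's inequality,
$$J(T)\le E\max_{t\le T}S_t+\ln\big(C(j_*+1)\big).$$

*Lower bound.* For $x\in\mathcal C_t$ we have $0\le Q_t(\theta,\theta)-Q_t(x,\theta)\le d\lambda\ln3$. So the average $\Xi_t$ of $X_t(x)-X_t(\theta)$ over $\mathcal C_t$ is Gaussian with bounded mean and variance. Jensen's inequality on $\mathcal C_t$ gives $\ln M_t\ge S_t+\Xi_t-C$. Therefore
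$$\ln M_T\ge\max_jS_{t_j}-\max_j|\Xi_{t_j}|-\ln\sum_j\frac{M_{t_j}}{M_T}-C .$$
Since $E[M_t/M_T]=E_\circ M_t=1$, the logarithm of the sum has mean at most $\ln(j_*+1)$. Both $\max_j|\Xi_{t_j}|$ and $\max_{t\le T}S_t-\max_jS_{t_j}$ are bounded by maxima of at most $j_*+1$ variables with uniformly Gaussian tails. Their means are at most $C\ln T$. Taking expectations completes the proof. ∎
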